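# Gradient Descent with Jittered Large Learning Rates Selects the Flattest Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

A large learning rate keeps gradient descent (GD) from converging to sharp minima. Where GD goes instead is understood only on special landscapes, since it may oscillate around a sharp minimum forever or never come near a flat one. We show that this question has a general answer once the learning rate is *jittered*, for example by log-normal factors of arbitrarily small variance. On generic landscapes that are one-point strongly convex outside a ball, full-batch GD whose learning rate decays over $T$ steps from a suitably large value ends at the flattest of all local minima, with probability $1-e^{-\Omega(T)}$. If the learning rate is instead held at a small value and gradient noise of magnitude $\sigma_t\downarrow0$ is added, the iterates converge in probability to the flattest minimum if and only if $\sum_t\sigma_t^\alpha=\infty$. The exponent $\alpha$ is determined by the sharpness of the second flattest minimum. The depths and widths of the basins play no role in either selection.

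## 1 Introduction

Neural networks are usually trained with a learning rate that starts large and then decays. A common explanation is that the large rate discards sharp minima. Mohtashami, Jaggi and Stich [1] turned this intuition into a global convergence theorem: on a class of non-convex functions, GD with a large learning rate almost surely leaves a sharp minimum and converges to a flatter one. They also gave an example in which stochastic noise cannot reproduce this effect.

Their class has a restrictive geometry. The unwanted minimum must be sharp in every direction and far from the target, and the rest of the landscape must point toward the target. Some restriction is necessary, since GD can otherwise return to a sharp minimum indefinitely. We keep their assumption only outside a ball, allow any number of minima and saddles inside it, and ask:

> *Which minimum does a large learning rate select on a general landscape, and does the selection survive stochastic noise?*

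We answer both parts for step sizes with a random multiplicative jitter. The jitter changes only the length of a step. It adds no new direction and has no effect at critical points. We show that it nevertheless turns learning rate decay into a global annealing method whose objective is sharpness.

Our contributions are the following:

- We prove that jittered full-batch GD converges to a stable minimum whenever one exists, and that learning rate decay selects the globally flattest minimum with exponentially small failure probability.
- We find the exact condition on a decreasing noise schedule under which jittered stochastic gradient descent (SGD) converges to the flattest minimum.
- We show that with uniformly small steps, no schedule of symmetric additive noise can guarantee this selection.

## 2 Related Work

Linear stability identifies minima to which GD or SGD cannot converge [2, 3]. For random dynamics, the criterion is the sign of a Lyapunov exponent [4, 5]. These results do not say that a stable minimum will be found. At the edge of stability [6], third derivatives can push GD toward lower sharpness [7], and recent works analyze large steps near a manifold of minima [8, 9]. We instead compare minima in different basins, from an arbitrary starting point.

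Simulated annealing finds the *deepest* minimum. On a finite state space, Hajek [10] showed that it succeeds exactly when $\sum_te^{-d^*/T_t}=\infty$, where $T_t$ is the temperature and $d^*$ is a barrier height. Its best failure probability is in general only polynomially small in the number of steps [11]. Small-step SGD is likewise governed by energy barriers [12], while clipped heavy-tailed noise selects the widest basins [13]. Multiplicative noise produces power laws with the exponent of Kesten [14]. This was brought to SGD in [15, 16], and [16] observed experimentally that it helps in moving between basins.

The closest probabilistic work is that of Freidlin and Koralov [17]. They perturb a diffusion that has invariant points or surfaces by noise of a fixed small size. They obtain power-law metastability, in which the largest exponent eventually wins. They assume ellipticity both away from the invariant sets and for the angular motion near them. For $d\ge2$ neither property has a counterpart here, because the jitter acts in one direction and the linearized maps commute. We also treat noise that decreases in time, including the borderline schedules. We borrow from [17, 18] the device of correcting a power function by nearby powers.

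Random step sizes have been analyzed through logarithmic averages to accelerate convex optimization [19]. Ding, Feng and Lavaei [20] use a local minimum as a turning point for a long jump, with freely chosen descent directions. Our Lemma 2 uses the same picture with exact gradient directions. Its linear part is a form of near-controllability of bilinear systems [21].

## 3 Main Results

**Selection by learning rate decay.** The *sharpness* of a minimum is the largest eigenvalue of its Hessian. As the learning rate decays, the flattest minimum is the first to become stable. We show that GD finds it before any other minimum stabilizes. The formal statement is in Section 4.2.

**Theorem 1 (Informal).** *Run jittered full-batch GD on a generic landscape from any non-critical point. Let the initial learning rate be large enough to destabilize the second flattest minimum and small enough to keep the iterates confined. Under linear or cosine decay to zero over $T$ steps, the last iterate is within $e^{-\Omega(T)}$ of the flattest minimum with probability $1-e^{-\Omega(T)}$.*

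Compared with [1], one sharp direction is enough to reject a minimum, and nothing is assumed about the positions or shapes of the basins. The price is the jitter and an explicit non-degeneracy condition. Appendix G shows that neither can simply be dropped.

**Selection in the presence of stochastic noise.** If the learning rate is small, several minima are stable. Gradient noise then provides a small displacement, which a run of large steps can amplify into an escape. This leads to an analogue of Hajek's criterion, stated formally in Section 4.3.

**Theorem 2 (Informal).** *Fix any sufficiently small learning rate, and let the noise magnitude $\sigma_t$ decrease to zero. Jittered SGD converges in probability to the flattest minimum if and only if $\sum_t\sigma_t^\alpha=\infty$. Here $\alpha>0$ solves $\mathbb E|1-\gamma S_2|^\alpha=1$, where $\gamma$ is the random step size and $S_2$ is the sharpness of the second flattest minimum.*

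**Importance of large steps.** The equation for $\alpha$ has a positive solution only because $\gamma$ sometimes exceeds $2/S_2$. Section 4.4 shows that without large steps, the conclusion can fail for every schedule of symmetric noise.

## 4 Theoretical Analysis

We study the iteration
$$x_{t+1}=x_t-\gamma_t\big(\nabla f(x_t)+\sigma_t\xi_t\big),\qquad \gamma_t=\eta_t\omega_t. \tag{1}$$
The learning rates $\eta_t$, the noise levels $\sigma_t$ and the starting point $x_0$ are deterministic. Full-batch GD is the case $\sigma_t=0$. We write $\mathbb E_t$ and $\Pr_t$ for conditioning on the history before step $t$.

**Assumption 1 (Landscape).** The function $f:\mathbb R^d\to\mathbb R$ is $C^3$ and satisfies the following.

- **(a)** For some $\mu,L,R>0$, we have $\langle\nabla f(x),x\rangle\ge\mu\|x\|^2$ and $\|\nabla f(x)\|\le L\|x\|$ whenever $\|x\|\ge R$.
- **(b)** At each critical point $z$, the Hessian has distinct nonzero eigenvalues $\lambda_i$. Its orthonormal eigenvectors $e_i$ satisfy $\nabla^3f(z)[e_i,e_i,e_j]\ne0$ for $i\ne j$.
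- **(c)** There are at least two local minima, and exactly one of them, $x_\flat$, has the least sharpness $S(z):=\lambda_{\max}(\nabla^2f(z))$.

Part (a) is one-point strong convexity with linear growth, required only outside a ball. Part (b) and the uniqueness in (c) are generic (Appendix G). The set $Z$ of critical points is finite. We write $S_1=S(x_\flat)$, and $S_2>S_1$ for the least sharpness among the other local minima.

**Assumption 2 (Jitter).** Each $\omega_t$ is a copy of a positive random variable $\omega$, independent of the history. All moments $\mathbb E\omega^k$, $k\ge1$, are finite, and $\log\omega$ has a positive log-concave density on $\mathbb R$.

Exponential, gamma and log-normal laws all qualify.

**Assumption 3 (Noise).** Given the history, $\xi_t$ is independent of $\omega_t$. It satisfies $\mathbb E_t\xi_t=0$, $\mathbb E_t\|\xi_t\|^k\le C_k$ for all $k$, and $\mathbb E_t\langle\xi_t,v\rangle^2\ge c_0>0$ for all unit vectors $v$.

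The noise may depend on $x_t$. In particular, mini-batches of size $\sigma_t^{-2}$ drawn with replacement qualify, if the per-sample gradient errors are bounded and uniformly non-degenerate.

Define
$$\bar\eta:=\frac{2\mu\,\mathbb E\omega}{L^2\,\mathbb E\omega^2}.$$
Suppose that $\sigma_t$ is bounded and $\eta_t$ lies in a compact subset of $(0,\bar\eta)$. Expanding the square in (1) gives
$$\mathbb E_t\|x_{t+1}\|^2\le\theta\|x_t\|^2+C. \tag{2}$$
Here and below, $c,C>0$ and $\theta\in(0,1)$ denote constants that may change from line to line.

### 4.1 Stability under a Jittered Learning Rate

Near a critical point, a step multiplies the $i$-th eigencoordinate by approximately $1-\eta\lambda_i\omega$. We therefore define
$$\Lambda(a):=\mathbb E\log|1-a\omega|,\qquad m(a,q):=\mathbb E|1-a\omega|^q.$$

**Lemma 1.** *The function $\Lambda$ is continuous. There is $\kappa\in(0,\infty)$ such that $\Lambda<0$ on $(0,\kappa)$ and $\Lambda>0$ on $(-\infty,0)\cup(\kappa,\infty)$. There is a strictly decreasing function $\alpha:(0,\kappa)\to(0,\infty)$ such that $m(a,q)-1$ has the sign of $q-\alpha(a)$ for $q>0$. If $a<0$ or $a\ge\kappa$, then $m(a,q)>1$ for all $q>0$.*

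The proof is in Appendix A. At learning rate $\eta$, we call a local minimum *stable* if $\eta S(z)<\kappa$. We call a critical point *unstable* if $\Lambda(\eta\lambda_i)>0$ for some $i$. Equivalently, it is not a local minimum or it has $\eta S(z)>\kappa$. Thus $\kappa$ replaces the classical threshold $2$.

### 4.2 Finding the Flattest Minimum by Decaying the Learning Rate

Two lemmas drive Theorem 1. The first says that step lengths alone can take GD anywhere. It is proved in Appendix B.

**Lemma 2.** *From any $x\notin Z$, the points that GD can reach with finitely many positive step sizes are dense in $\mathbb R^d$. Moreover, let $K\subset\mathbb R^d\setminus Z$ and $I\subset(0,\infty)$ be compact, and let $O$ be open and nonempty. For every sufficiently large $N$ there are $\pi,\bar\sigma>0$ such that*
$$\Pr\nolimits_t[x_{t+N}\in O]\ge\pi\quad\text{when }x_t\in K,$$
*provided these $N$ steps have learning rates in $I$ and noise levels at most $\bar\sigma$.*

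The second lemma says that unstable critical points repel. Euclidean distance is the wrong measure for this, because the iterates can approach a saddle for a long time along a stable direction. We give the other directions quadratic weight instead. The proof is in Appendix C.

**Lemma 3.** *Let $\sigma_t=0$, let $I\subset(0,\infty)$ be compact, and suppose $z\in Z$ has an eigenvalue $\lambda_u$ with $\Lambda(\eta\lambda_u)>0$ for all $\eta\in I$. Put*
$$\rho_z(x):=|\langle x-z,e_u\rangle|+\|x-z\|^2.$$
*There are $N\ge1$, $q\in(0,\frac18]$, $\theta<1$ and $C$ such that, for all $x_0\ne z$ and all learning rates in $I$,*
$$\mathbb E\,\rho_z(x_N)^{-q}\le\theta\rho_z(x_0)^{-q}+C.$$

We can now state the first theorem, which is proved in Appendix D.

**Theorem 1 (Formal).** *Let Assumptions 1 and 2 hold, with $\sigma_t=0$ and $x_0\notin Z$.*

**(a)** *Let $\eta_t=\eta\in(0,\bar\eta)$, with $\eta S(z)\ne\kappa$ at every local minimum. If a stable minimum exists, then almost surely $x_t$ converges exponentially fast to a stable minimum, and each of them is the limit with positive probability. Otherwise the trajectory is almost surely dense in $\mathbb R^d$.*

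**(b)** *Fix $\kappa/S_2<\eta_-<\eta_+<\kappa/S_1$ and $\eta_+\le\eta_{\max}<\bar\eta$. Consider any schedule in $[0,\eta_{\max}]$ that is nonincreasing from step $w$ on. Suppose that $\eta_t\in[\eta_-,\eta_+]$ for $t_0\le t<t_0+n$, where $t_0\ge w$. Then*
$$\Pr\Big[\sup_{t\ge t_0+n}\|x_t-x_\flat\|>e^{-cn}\Big]\le Ce^{Cw-cn},$$
*where $c,C>0$ do not depend on the schedule, $w$, $t_0$ or $n$.*

Linear or cosine decay to zero over $T$ steps, from any peak in $(\kappa/S_2,\bar\eta)$, spends $n=\Omega(T)$ steps in such a window. A warm-up of length $w=o(T)$ is also allowed. The schedule does not need to know where the window is.

The jitter can be drawn once and then fixed. By Fubini's theorem, for almost every sequence $(\omega_t)$, the resulting deterministic method has the almost sure behavior of part (a) from almost every initialization.

### 4.3 Finding the Flattest Minimum by Decaying the Noise

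Theorem 1(b) needs a learning rate above $\kappa/S_2$. The next theorem treats rates below that value, so it applies to every landscape in Assumption 1. The proof is in Appendix E.

**Theorem 2 (Formal).** *Let Assumptions 1–3 hold, and let $\eta_t=\eta$ with $0<\eta<\min(\bar\eta,\kappa/S_2)$. Put $\alpha_j=\alpha(\eta S_j)$, so that $\alpha_1>\alpha_2$. Let $\sigma_t>0$ be nonincreasing with limit zero. For every $x_0$,*
$$x_t\to x_\flat\text{ in probability}\quad\Longleftrightarrow\quad\sum_t\sigma_t^{\alpha_2}=\infty.$$
*If this series diverges and $\sum_t\sigma_t^p<\infty$ for some $p<\alpha_1$, the convergence is almost sure.*

For example, $\sigma_t=(t+1)^{-\beta}$ with $\beta>0$ succeeds exactly when $\beta\le1/\alpha_2$. It succeeds almost surely when also $\beta>1/\alpha_1$. The schedule $\sigma_t=1/\log(t+2)$ needs no knowledge of $\alpha_2$.

For exponential jitter of mean one, $m(1,2)=1$, so $\eta S_2=1$ gives $\alpha_2=2$. In this case the criterion says that the reciprocals of the batch sizes must have a divergent sum.

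### 4.4 Stochastic Noise without Large Steps

The following proposition complements the example of [1], which uses uniform noise of constant magnitude. It allows any symmetric law and any schedule. The proof is in Appendix F.

**Proposition 3.** *There is a function $f:\mathbb R\to\mathbb R$ satisfying Assumption 1, with $\kappa/S_2<\bar\eta$, $x_\flat>0$ and $L_{\rm global}:=\sup|f''|<\infty$, for which the following holds. Let the noise sequence $(\xi_t)$ have the same law as $(-\xi_t)$. Let the step sizes lie in $[0,1/L_{\rm global}]$ and be independent of the noise. Then $\Pr[x_t>0]\le\frac12$ for every $x_0\le0$, every schedule $(\sigma_t)$ and every $t$.*

## 5 Future Work

Our constants come from compactness arguments, and they can be extremely poor in high dimension or for weak jitter. The theorems identify the selected minimum and the dependence on time, but they do not give an efficient algorithm. Quantitative bounds for structured losses remain open. So do extensions to momentum and to the manifolds of minima and the symmetries of neural networks, which Assumption 1 excludes.

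## 6 Conclusion

With jittered step sizes, the preference of large learning rates for flat minima becomes a global selection principle. Decaying the learning rate finds the flattest minimum without any gradient noise. Decaying the noise at a fixed learning rate finds the same minimum, under an exact cooling condition that depends on sharpness and not on barrier heights.

## A Proof of Lemma 1

Let $\ell$ be the density of $\log\omega$. Being log-concave, it is bounded and has a finite mean. We first record two estimates that are also used later.

**A negative moment.** For $\varepsilon\le\frac12$, the event $|1-a\omega|\le\varepsilon$ is either empty or confines $\log\omega$ to an interval of length at most $3\varepsilon$. Hence
$$\sup_{a\in\mathbb R}\mathbb E|1-a\omega|^{-1/2}<\infty. \tag{3}$$
By uniform integrability, $\Lambda$ is continuous.

**Logarithms of polynomials.** Let $\gamma=\eta\omega$. For a complex number $\zeta\ne0$,
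$$|\gamma-\zeta|\ge\max(\gamma,|\zeta|)\big(1-e^{-|\log\gamma-\log|\zeta||}\big).$$
Since $\ell$ is bounded, it follows that
$$\mathbb E\log|\gamma-\zeta|\ge\max(\mathbb E\log\gamma,\log|\zeta|)-C,$$
and this also holds for $\zeta=0$. Taking $\zeta=1$ shows that $\Lambda(a)\to\infty$ as $a\to\infty$.

For $\eta$ in a compact set $I\subset(0,\infty)$ and $|s|\le M$, the last bound is at least $\log|s-\zeta|-C'$. Now let $P$ be a polynomial of degree at most two in each of $d$ variables. Factoring $P$ in one variable at a time gives
$$\mathbb E\log|P(\gamma_0,\dots,\gamma_{d-1})|\ge\log|P(s)|-C\qquad\text{for all }s\in[-M,M]^d. \tag{4}$$
The constant does not depend on $P$ or on the learning rates in $I$.

**A single sign change.** We use the classical variation-diminishing argument [22]. Let $g(y)$ be either $\log|1-e^y|$ or $|1-e^y|^q-1$ with $q>0$. In both cases $g(y)$ has the sign of $y-\log2$. Put $G(s)=\int g(y)\ell(y-s)\,dy$.

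For $s'>s$, the ratio $r(y)=\ell(y-s')/\ell(y-s)$ is continuous and nondecreasing, by log-concavity. It is not constant, because a density cannot be periodic. Therefore
$$G(s')-r(\log2)G(s)=\int g(y)\big(r(y)-r(\log2)\big)\ell(y-s)\,dy>0.$$
So $G(s)\ge0$ implies $G(s')>0$.

For small $a>0$, we have $\Lambda(a)\le\frac12\log\mathbb E(1-a\omega)^2<0$. Together with $\Lambda(a)\to\infty$ and the implication above, this gives $\kappa$. Clearly $\Lambda(a)>0$ for $a<0$.

For $a\ne0$, the function $q\mapsto m(a,q)$ is strictly convex, with value $1$ and derivative $\Lambda(a)$ at $q=0$. It tends to infinity because $\omega$ is unbounded. This gives $\alpha(a)$ and all the claimed signs. Finally, if $0<a<a'<\kappa$, the implication above gives $m(a',\alpha(a))>1$. Hence $\alpha(a')<\alpha(a)$. ∎

## B Proof of Lemma 2

Let $\mathcal R$ be the closure of the set reachable from $x$. It is invariant under every GD step with $\gamma>0$. It is also invariant under gradient flow, by convergence of Euler's method. For $z\in Z\cap\mathcal R$, consider the closed tangent cone
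$$\mathcal T_z=\Big\{\lim_n\frac{y_n-z}{s_n}:\ y_n\in\mathcal R,\ s_n\downarrow0\Big\}.$$
Let $H=\nabla^2f(z)$. Applying to $y_n$ a step of size $\gamma$, or a step of size $1/s_n$, shows that
$$(\mathrm{Id}-\gamma H)\mathcal T_z\subset\mathcal T_z\quad(\gamma>0),\qquad z-H\mathcal T_z\subset\mathcal R. \tag{5}$$

Gradient flow from a non-critical point is bounded and converges to a critical point without reaching it. Hence some $\mathcal T_z$ is nonzero. Among all such $z$, choose one with the least value of $f$.

**The cone lies in the positive eigenspace of $H$.** Suppose it does not. Applying (5) with $\gamma=1/\lambda_j$ for all positive $\lambda_j$ produces $v\in\mathcal T_z$ with $\langle Hv,v\rangle<0$. Then $\mathcal R$ contains a non-critical point with value below $f(z)$. Gradient flow from that point contradicts the choice of $z$.

**The cone contains a vector with no zero eigencoordinate.** Take $v\in\mathcal T_z$ with $v_i\ne0$. Steps of size $1/\lambda_j$ remove its other nonzero coordinates, and a step of size $2/\lambda_i$ reverses its sign. Thus $\mathbb Re_i\subset\mathcal T_z$, and (5) gives $z+\mathbb Re_i\subset\mathcal R$.

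Fix $\beta\in\mathbb R$ and let $s\downarrow0$. A step of size $1/\lambda_i+\beta s$ sends $z+se_i$ to
$$z-s^2\Big(\beta\lambda_ie_i+\frac{\nabla^3f(z)[e_i,e_i,\cdot]}{2\lambda_i}\Big)+o(s^2).$$
By Assumption 1(b), a suitable $\beta$ yields $v'\in\mathcal T_z$ with all coordinates nonzero. In particular, all eigenvalues at $z$ are positive.

**The cone is the whole space.** Given $a\in\mathbb R^d$, apply the steps $\gamma_j=(1-\varepsilon a_j)/\lambda_j$, $j=1,\dots,d$, to $v'$. The $k$-th coordinate of the result is
$$\varepsilon a_kv'_k\prod_{j\ne k}(1-\lambda_k/\lambda_j)+O(\varepsilon^2).$$
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Since $a$ is arbitrary, $\mathcal T_z=\mathbb R^d$. By (5), $\mathcal R=\mathbb R^d$.

**The probability bound.** By density and continuity, finitely many compact sets cover $K$, each of which is mapped into $O$ by a fixed sequence of positive steps. Appending sufficiently small steps gives all these sequences any prescribed large length $N$. For some $\varepsilon>0$, the endpoints remain in $O$ if each step size and each gradient is changed by at most $\varepsilon$. At each step, this event has conditional probability bounded below. For the step size, this holds because $\ell$ is positive and continuous. For the gradient, it follows from Markov's inequality when $\bar\sigma$ is small. ∎

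## C Proof of Lemma 3

Use eigencoordinates centered at $z$, and write $\rho=\rho_z$.

**One step.** Let $x\ne0$ and $x'=x-\gamma\nabla f(x)$. If $x_u\ne0$, then $x'_u=(1-\gamma a)x_u$ for a real number $a$ depending only on $x$. Projecting onto $x$ gives $\|x'\|\ge|1-\gamma a'|\,\|x\|$ for another such number $a'$. Thus
$$\rho(x')\ge\rho(x)\min\big(|1-\gamma a|,|1-\gamma a'|^2\big),$$
where we take $a=0$ if $x_u=0$. By (3), for every $x\ne0$ and every learning rate,
$$\mathbb E\big(\rho(x')/\rho(x)\big)^{-1/4}\le C_0. \tag{6}$$

**The rescaled dynamics.** Write $x_t=sy_te_u+\sqrt s\,v_t$ with $v_t\perp e_u$. By Taylor expansion, as $s\downarrow0$ the dynamics converge locally uniformly to
$$y_{t+1}=(1-\gamma_t\lambda_u)y_t-\gamma_tQ(v_t),\qquad v_{t+1}=(\mathrm{Id}-\gamma_tH)v_t, \tag{7}$$
where $Q(v)=\frac12\nabla^3f(z)[v,v,e_u]$. Also $\rho(x_t)/s\to|y_t|+\|v_t\|^2$.

Put $\Lambda_0=\min_{\eta\in I}\Lambda(\eta\lambda_u)>0$. We claim that (7) satisfies
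$$\mathbb E\log|y_N|\ge(N-d)\Lambda_0-C\qquad\text{if }|y_0|+\|v_0\|^2=1\text{ and }N\ge d. \tag{8}$$
This is immediate for $d=1$. For $d\ge2$, consider the finitely many sequences of length $d$
$$\big((1/\lambda_j)_{j\notin\{i,u\}},\ k,\ 1/\lambda_i\big),\qquad i\ne u,\quad k\in\{0,1,2\}.$$
They serve only as evaluation points for a polynomial, so their entries need not be positive. Each of them gives $v_d=0$. At least one of them also gives $y_d\ne0$:

- If $v_0=0$, take $k=0$ and use that the eigenvalues are distinct.
- Otherwise, choose $i$ with $(v_0)_i\ne0$. Then $v_{d-2}=\beta e_i$ with $\beta\ne0$. As a function of $k$, $y_d$ is a quadratic with leading coefficient $-\lambda_i\beta^2Q(e_i)\ne0$. It cannot vanish at three points.

By compactness, the best sequence gives $|y_d|\ge c$, uniformly in $(y_0,v_0)$.

Condition on $\gamma_d,\dots,\gamma_{N-1}$. Then $y_N$ is a polynomial of degree at most two in each of $\gamma_0,\dots,\gamma_{d-1}$. At the chosen sequence, its modulus is at least $c\prod_{t=d}^{N-1}|1-\gamma_t\lambda_u|$. Inequality (4) now proves (8).

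**Returning to $f$.** Fix $N$ so that the right side of (8) is at least $2$. Let $Y=\log(\rho(x_N)/\rho(x_0))$. By (6), $\mathbb Ee^{-Y/4}\le C_0^N$, so the negative parts of these variables are uniformly integrable.

There are $r,M>0$ such that $\mathbb E\min(Y,M)\ge1$ for all $0<\|x_0\|\le r$ and all schedules in $I^N$. Otherwise, take counterexamples with $r\to0$ and $M\to\infty$, and rescale with $s=\rho(x_0)$. Along a subsequence, the rescaled starting points and the schedules converge. Using the same $\omega_t$ throughout, Fatou's lemma and (8) give $\liminf\mathbb E\min(Y,M)\ge2$, a contradiction.

Let $Y'=\min(Y,M)$. For $q\le\frac18$ and $0<\|x_0\|\le r$,
$$\mathbb Ee^{-qY}\le1-q\,\mathbb EY'+q^2\,\mathbb E\big[Y'^2e^{|Y'|/8}\big]\le1-q+Cq^2.$$
This is below $1$ for small $q$. For $\|x_0\|>r$, inequality (6) bounds $\mathbb E\rho(x_N)^{-q}$ by a constant. ∎

## D Proof of Theorem 1

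**Repulsion.** Let $I\subset(0,\bar\eta)$ be a compact interval, and let $Z_{\rm u}$ be the set of critical points that are unstable throughout $I$. With the exponents $q_z$ from Lemma 3, define
$$V(x)=1+\|x\|^2+\sum_{z\in Z_{\rm u}}\rho_z(x)^{-q_z}.$$
Its sublevel sets are compact and avoid $Z_{\rm u}$. Iterating (2) and Lemma 3 gives $N_0$ and $b$ such that, for learning rates in $I$,
$$\mathbb EV(x_N)\le\tfrac12V(x_0)+b\qquad\text{for all positive multiples }N\text{ of }N_0. \tag{9}$$
By (6), Jensen's inequality and the linear growth of $\nabla f$, every learning rate in $[0,\bar\eta]$ satisfies
$$\mathbb EV(x_1)\le CV(x_0). \tag{10}$$

**Local capture.** Suppose that $Z_{\rm s}=Z\setminus Z_{\rm u}$ is nonempty and that its points are stable throughout a compact interval $I'\subset I$. Until (12), all learning rates lie in $I'$.

By Lemma 1 and compactness, there is $q\in(0,1]$ with $m(\eta\lambda,q)\le\theta_0<1$ for all $\eta\in I'$ and all eigenvalues $\lambda$ at points of $Z_{\rm s}$. For $z\in Z_{\rm s}$, put $\varphi_z(x)=\sum_i|\langle x-z,e_i\rangle|^q$. Subadditivity of $|\cdot|^q$ gives
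$$\mathbb E\varphi_z(x_1)\le\theta_0\varphi_z(x_0)+C\|x_0-z\|^{2q}\le\theta\varphi_z(x_0)\qquad\text{if }\varphi_z(x_0)\le r_0. \tag{11}$$
Here $r_0$ is small, and we choose it so that the sets $\{\varphi_z\le r_0\}$ are disjoint. By the maximal inequality for nonnegative supermartingales, the probability of ever leaving such a set is at most $\varphi_z(x_0)/r_0$.

Define $h=\min(1,4\min_z\varphi_z/r_0)$. Splitting according to whether an exit has occurred, we obtain
$$\mathbb Eh(x_N)\le(\theta^N+\tfrac14)h(x_0)\le\tfrac12h(x_0)$$
whenever $h(x_0)<1$ and $N$ is large.

**Global capture.** The compact set $K=\{V\le4b,\ h=1\}$ contains no critical point. Fix a large multiple $N$ of $N_0$. Lemma 2 with $O=\{h<\frac12\}$ gives $\mathbb Eh(x_N)\le1-\pi/2$ for $x_0\in K$.

We combine these bounds as in the weak Harris theorem [23]. Set $\beta=\pi/(2b)$ and $W=\sqrt{h(1+\beta V)}$. By Cauchy–Schwarz and (9),
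$$\frac{(\mathbb EW(x_N))^2}{W(x_0)^2}\le
\begin{cases}
\frac12(1+\beta b)&\text{if }0<h(x_0)<1,\\[2pt]
(1-\frac\pi2)(1+\beta b)&\text{if }x_0\in K,\\[2pt]
\frac{1+3\beta b}{1+4\beta b}&\text{if }h(x_0)=1\text{ and }V(x_0)>4b.
\end{cases}$$
All three numbers are below $1$, and points with $h=0$ are fixed. Using (10) for the first $n\bmod N$ steps, we get $\mathbb EW(x_n)\le CV(x_0)e^{-cn}$. Since $W\ge c\min(1,\operatorname{dist}(\cdot,Z_{\rm s}))^{q/2}$, Markov's inequality gives, with a smaller $c$,
$$\Pr[\operatorname{dist}(x_n,Z_{\rm s})>e^{-cn}]\le CV(x_0)e^{-cn}. \tag{12}$$

**Part (a).** Take $I=I'=\{\eta\}$. If $Z_{\rm s}\ne\emptyset$, then (12) and the Borel–Cantelli lemma show that $\operatorname{dist}(x_t,Z_{\rm s})$ decays exponentially almost surely. Also $\gamma_t\le t$ eventually, so the increments tend to zero and $x_t$ converges to one point of $Z_{\rm s}$. Each point has positive probability by Lemma 2 and the exit bound following (11).

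If $Z_{\rm s}=\emptyset$, then (9) and Fatou's lemma show that almost surely some sublevel set of $V$ is visited infinitely often. These sets avoid $Z$. By Lemma 2 and Lévy's zero–one law, the trajectory visits every ball with rational center and radius.

**Part (b).** Take $I=[\eta_-,\eta_{\max}]$ and $I'=[\eta_-,\eta_+]$, so that $Z_{\rm s}=\{x_\flat\}$. The learning rates between steps $w$ and $t_0$ lie in $I$. Hence (9) and (10) give $\mathbb EV(x_{t_0})\le Ce^{Cw}V(x_0)$. By (12),
$$\Pr[\|x_{t_0+n}-x_\flat\|>e^{-cn}]\le Ce^{Cw-cn}.$$

It remains to keep the iterates near $x_\flat$. For a sufficiently small $\eta_c>0$, expanding the square shows that $\|x_t-x_\flat\|^2$ is a supermartingale near $x_\flat$ when $\eta_t\le\eta_c$. For $\eta_t\in[\eta_c,\eta_+]$, the proof of (11) on this interval gives another supermartingale near $x_\flat$.

The remaining schedule is monotone, so it consists of at most two stretches, one of each kind. By the maximal inequality, a trajectory that starts a stretch within $e^{-cn}$ of $x_\flat$ stays within $e^{-cn/2}$ throughout it, except with probability $Ce^{-c'n}$. Applying this twice completes the proof. ∎

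## E Proof of Theorem 2

Write $\alpha=\alpha_2$. By (2), $\sup_t\mathbb E\|x_t\|^2<\infty$. We consider only times at which $\sigma=\sigma_t$ is sufficiently small. Write $x=x_t$ and $x'=x_{t+1}$, and denote the drift of a function $F$ by
$$\mathcal DF=\mathbb E_tF(x')-F(x).$$
Constants do not depend on $\sigma$, $t$ or the history. Fix small disjoint balls $B_z$ around the critical points.

### E.1 Local estimates

Use eigencoordinates centered at $z\in Z$, and write $m_i(q)=m(\eta\lambda_i,q)$. For $x\in B_z$,
$$\|x'\|\le C(1+\gamma_t)(1+\|\xi_t\|)(\|x\|+\sigma).$$
Hence, for every $k>0$ and every function $F$ of polynomial growth that vanishes on $B_z$,
$$\mathbb E_t\|x'\|^k+\mathbb E_t|F(x')|\le C_{k,F}(\|x\|+\sigma)^k. \tag{13}$$

Next, $x'_i$ differs from $(1-\gamma_t\lambda_i)x_i$ by at most $C\gamma_t(\|x\|^2+\sigma\|\xi_t\|)$. For $0<\nu\le\min(1,q)$, we have the elementary inequality
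$$\big||a+b|^q-|a|^q\big|\le C\big(|a|^{q-\nu}|b|^\nu+|b|^q\big).$$
Put $\Delta=\|x\|+\sigma/\|x\|$. For $x\in B_z$ with $\|x\|\ge\sigma$, it follows that
$$\mathbb E_t|x'_i|^q=m_i(q)|x_i|^q+O(\|x\|^q\Delta^\nu). \tag{14}$$

Take $\nu=\min(1,\alpha/2)$. By Lemma 1, we can choose $0<\delta<\nu$ such that $m_i(\alpha\pm\delta)\ne1$ for all eigenvalues at all critical points. Define
$$J_\sigma(x)=\sum_i\left(\frac{\sigma^\delta|x_i|^{\alpha-\delta}}{m_i(\alpha-\delta)-1}+\frac{|x_i|^{\alpha+\delta}}{m_i(\alpha+\delta)-1}\right),\qquad G=\sigma^\delta\|x\|^{\alpha-\delta}+\|x\|^{\alpha+\delta}.$$
Then $|J_\sigma|\le CG$, and $G$ is comparable to $\|x\|^\alpha\Delta^\delta$. By (14),
$$\mathcal DJ_\sigma\ge cG-CG\Delta^\nu,\qquad \mathcal D|x_i|^\alpha=(m_i(\alpha)-1)|x_i|^\alpha+O(G\Delta^{\nu-\delta}). \tag{15}$$
By (13), replacing these functions by constants outside $B_z$ changes their drifts by $O(\|x\|^{\alpha+1})=O(G\|x\|^{1-\delta})$.

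Choose $A$ large and $r$ small, so that all these errors together are at most $cG/2$ on the *shell* $A\sigma\le\|x\|\le r$. We call $\|x\|\le A\sigma$ the *core*.

### E.2 Escape from the other critical points

Let $z\ne x_\flat$. By Lemma 1, some index $u$ has $m_u(\alpha)\ge1$: take the top eigenvalue at a local minimum, and a negative eigenvalue otherwise. Put
$$\psi=\big(|x_u|^\alpha+J_\sigma\big)\mathbf 1_{B_z}.$$
On the shell, (15) gives $\mathcal D\psi\ge cG$. On the core, (13) gives $|\psi(x)|+\mathbb E_t|\psi(x')|\le C_1\sigma^\alpha$.

We claim that there is $\pi_0>0$ such that, on the core,
$$\Pr\nolimits_t[\psi(x')\ge(C_1+1)\sigma^\alpha]\ge\pi_0. \tag{16}$$
Write $x'=x-\gamma_t\sigma g$, where $g=\nabla f(x)/\sigma+\xi_t$. We have $\mathbb E_tg_u^2\ge c_0$ and $\mathbb E_t\|g\|^4\le C$. By the Paley–Zygmund and Markov inequalities, there are $c_2,C_2>0$ such that the event $\{|g_u|\ge c_2,\ \|g\|\le C_2\}$ has probability bounded below. Independently, $\gamma_t\in[\Gamma,2\Gamma]$ has positive probability for each $\Gamma$. For large $\Gamma$ and small $\Gamma\sigma$, these two events imply $x'\in B_z$ and
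$$\psi(x')\ge(\Gamma\sigma)^\alpha\big[(c_2/2)^\alpha-C\Gamma^{-\delta}-C(\Gamma\sigma)^\delta\big].$$
Fixing $\Gamma$ large and then taking $\sigma$ small proves (16).

Now define
$$\Psi_{z,\sigma}=(\psi-C_1\sigma^\alpha)_++\frac{\pi_0}{2C_1}\psi.$$
On the core, the first term has drift at least $\pi_0\sigma^\alpha$, and the second has drift at least $-\pi_0\sigma^\alpha/2$. On the shell, the first term has nonnegative drift by Jensen's inequality, and the second has drift at least $cG$. Therefore
$$\mathcal D\Psi_{z,\sigma}\ge c(\sigma^\alpha+\|x\|^{\alpha+\delta})\qquad\text{for }\|x\|\le r. \tag{17}$$
These functions are uniformly bounded and vanish outside $B_z$. They also satisfy
$$\sup|\Psi_{z,\sigma}-\Psi_{z,\sigma'}|\le C|\sigma^\delta-\sigma'^\delta|. \tag{18}$$

### E.3 Sufficiency

Fix $p\in(\alpha,\alpha_1)$. At $x_\flat$, Lemma 1 gives $m_i(p)<1$ for all $i$. Put $\varphi(x)=\sum_i|\langle x-x_\flat,e_i\rangle|^p$. Using (14) on a shell and (13) on a core, we get $\mathbb E_t\varphi(x')\le\theta\varphi(x)+C\sigma^p$ near $x_\flat$.

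Let $h=\min(1,\varphi/\varphi_0)$, with $\varphi_0$ so small that $\{h<1\}$ lies in this neighborhood and in $B_{x_\flat}$. Then $\mathcal Dh\le C\sigma^p$ everywhere. Since the noise levels are nonincreasing, for $j\ge1$ we obtain
$$\mathbb E_th(x_{t+j})\le\begin{cases}\theta h(x_t)+Cj\sigma_t^p&\text{if }h(x_t)<1,\\ h(x_t)&\text{if }h(x_t)=1.\end{cases} \tag{19}$$

Return to the original coordinates. Let $V(x)=\|x\|^2\mathbf 1_{\{\|x\|>R_1\}}$, with $R_1$ so large that $V$ vanishes on every $B_z$. Put
$$U_\sigma=V-\sum_{z\ne x_\flat}\Psi_{z,\sigma}.$$
We bound its drift on four regions.

1. If $\|x-z\|\le r$ for some critical point $z\ne x_\flat$, then $\mathcal DU_\sigma\le-c\sigma^\alpha$. This follows from (17), after decreasing $r$ if necessary. The other terms contribute $O((\|x-z\|+\sigma)^{\alpha+1})$ by (13).
2. If $\|x\|\ge R_2$ with $R_2$ large, then $\mathcal DU_\sigma\le-c(1+V)$ by (2).
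3. If $h(x)<1$, then $\mathcal DU_\sigma\le C(h+\sigma^p)$ by (13).
4. The remaining points lie in a compact set $K$ without critical points, on which $h=1$ and $\mathcal DU_\sigma\le C$.

By Lemma 2, there is $N$ such that $\mathbb E_th(x_{t+N})\le1-\pi/2$ when $x_t\in K$. For a small $\varepsilon>0$, define
$$u_t=\sum_{j=0}^{N-1}\mathbb E_th(x_{t+j})+\varepsilon U_{\sigma_t}(x_t).$$
Since $|\Psi_{z,\sigma}|\le Ch$, inequality (19) gives
$$\tfrac12h(x_t)\le u_t\le C(h+V)(x_t)+C\sigma_t^p. \tag{20}$$
The sum in $u_t$ telescopes. Together with (18), this gives
$$\mathbb E_tu_{t+1}-u_t\le\mathbb E_th(x_{t+N})-h(x_t)+\varepsilon\mathcal DU_{\sigma_t}+C(\sigma_t^\delta-\sigma_{t+1}^\delta).$$

For small $\varepsilon$, the decrease of $h$ absorbs the positive drift of $\varepsilon U_{\sigma_t}$ in regions 3 and 4. So in all four regions, the first three terms on the right sum to at most $-c\sigma_t^\alpha(h+V)(x_t)+C\sigma_t^p$. By (20),
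$$\mathbb E_tu_{t+1}\le(1-c\sigma_t^\alpha)u_t+C\sigma_t^p+C(\sigma_t^\delta-\sigma_{t+1}^\delta). \tag{21}$$
Iterating from a large time $s$, and using $\sigma_t^p\le\sigma_s^{p-\alpha}\sigma_t^\alpha$, we get
$$\mathbb Eu_t\le\mathbb Eu_s\prod_{k=s}^{t-1}(1-c\sigma_k^\alpha)+C\sigma_s^{p-\alpha}+C\sigma_s^\delta.$$
If $\sum_t\sigma_t^\alpha=\infty$, let $t\to\infty$ and then $s\to\infty$. This gives $\mathbb Eu_t\to0$, so $x_t\to x_\flat$ in probability by (20).

Suppose also that $\sum_t\sigma_t^p<\infty$ for some $p<\alpha_1$. Then $p>\alpha$, so we may use this $p$ above. By (21), $u_t+C\sum_{k\ge t}\sigma_k^p+C\sigma_t^\delta$ is a nonnegative supermartingale. It converges almost surely, and its limit must be zero. Hence $x_t\to x_\flat$ almost surely.

### E.4 Necessity

Suppose that $\sum_t\sigma_t^\alpha<\infty$. Let $z$ be a local minimum of sharpness $S_2$, so that $m_i(\alpha)\le1$ for all $i$. In eigencoordinates at $z$, put
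$$\Phi_\sigma=\sum_i|x_i|^\alpha-J_\sigma\ \text{ on }B_z,\qquad \Phi_\sigma=1\ \text{ elsewhere}.$$
Using (15) on the shell and (13) on the core, we get $\mathcal D\Phi_\sigma\le C\sigma^\alpha$ within distance $r$ of $z$. The functions $\Phi_\sigma$ also satisfy (18). Since $B_z$ is small, $\Phi_\sigma\ge c\|x\|^\alpha-C\sigma^\delta$ on $B_z$. Thus $\Phi_\sigma\ge-C\sigma^\delta$ everywhere, and for small $\sigma$ we have $\Phi_\sigma\ge c>0$ beyond distance $r$ from $z$.

Optional stopping at the first exit from the ball of radius $r$ around $z$ gives
$$\Pr\nolimits_s\big[\exists\,t\ge s:\|x_t-z\|>r\big]\le C\Big(\|x_s-z\|^\alpha+\sigma_s^\delta+\sum_{t\ge s}\sigma_t^\alpha\Big).$$
The right side is below $\frac12$ when $s$ is large and $x_s$ lies in a fixed small ball $O$ around $z$.

It remains to reach $O$ at a late time. By (2), there is $R_3\ge R$ with $\Pr[\|x_t\|\le R_3]\ge\frac12$ for all $t$. Since $\sigma_t>0$, the stochastic gradient is nonzero with positive conditional probability. On these events, a whole interval of step sizes puts $x_{t+1}$ in the annulus $\{R_3+1\le\|x\|\le R_3+2\}$, which contains no critical point. For large $t$, Lemma 2 leads from this annulus into $O$ with positive probability.

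So with positive probability the iterates stay near $z$ from some fixed time on. They therefore do not converge to $x_\flat$ in probability. ∎

## F Proof of Proposition 3

Let $g$ be a smooth even function with $g'(x)=x$ for large $|x|$. Let its only critical points be a non-degenerate maximum at $0$ and minima at $\pm1$, with $g''(1)$ large and $g'''(1)>0$. Put $f(x)=g(x)+\varepsilon x$ for a small $\varepsilon>0$. Both minima move slightly to the left, so the positive one becomes the flatter one. Assumption 1 holds, and $\kappa/S_2<\bar\eta$ because $g''(1)$ is large.

For $\gamma\in[0,1/L_{\rm global}]$, the map $F_\gamma(x)=x-\gamma f'(x)$ is nondecreasing. It also satisfies $F_\gamma(x)+F_\gamma(-x)=-2\gamma\varepsilon\le0$.

Run a second trajectory $\tilde x_t$ from $x_0$, with the same step sizes and the opposite noise. If $x_t+\tilde x_t\le0$, then
$$x_{t+1}+\tilde x_{t+1}=F_{\gamma_t}(x_t)+F_{\gamma_t}(\tilde x_t)\le F_{\gamma_t}(x_t)+F_{\gamma_t}(-x_t)\le0.$$
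By induction, $x_t$ and $\tilde x_t$ are never both positive. They have the same law, which proves the claim. ∎

## G Discussion about the Assumptions

**Genericity.** Start from any $C^3$ function satisfying Assumption 1(a), and consider $C^3$-small perturbations supported in the ball of radius $R$. Morse functions are dense among these. At their finitely many critical points, bump functions let us adjust the second and third derivatives independently. Hence part (b) and the uniqueness of $x_\flat$ hold on a dense set. This set is open, because non-degenerate critical points and their simple eigenvectors vary continuously.

**Unbounded jitter.** No fixed bound $\Gamma$ on the step sizes works for all landscapes. Suppose $d=1$, and suppose that $xf'(x)\ge0$ and $|f'(x)|\le1/\Gamma$ on $[-1,1]$. This interval is invariant under all steps of size at most $\Gamma$, however large $f''(0)$ is. A flatter minimum outside it is never found.

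**The third-derivative condition.** Suppose that $f(x,y)=g(x)+y^2/2$ on the strip $|y|\le1$, and that $x_\flat$ lies outside the strip. The mixed third derivatives vanish at the critical points in the strip. For learning rates at most $2\mathbb E\omega/\mathbb E\omega^2$, the process $y_t^2$ is a supermartingale until it leaves the strip. Full-batch GD therefore stays in the strip forever with probability at least $1-y_0^2$, however sharp the minima inside it are.
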